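\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Exact Tests that Borrow across Tissues from the Same Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-tissue eQTL studies use the other tissues to sharpen the test for a genetic effect in a given tissue. The tissues come from the same donors, so their errors are dependent, and borrowing can destroy the level of the test. Splitting the donors restores the level but wastes much of the evidence. In this paper, we show that this waste is unnecessary. We introduce a leave-one-out betting procedure that occasionally deletes a donor from the training set, with a probability that depends on the outcome of the bet. Its output is an exact e-value for every learning algorithm and every form of within-donor dependence. We then prove that every test that is valid for independent side information has a counterpart that is valid in finite samples under arbitrary dependence, with the same local asymptotic power. The cost is an arbitrarily small fraction of the sample size. The genotype leverages must be $o(1/\log n)$, but nothing is assumed about the number of other tissues, their distribution or their missing values. For Gaussian target errors, the equality of power envelopes holds uniformly over all priors. When the number of SNPs is proportional to the number of donors a loss is unavoidable, and the same procedure attains the best possible power against Gaussian priors with diffuse weak effects.
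\end{abstract}

\noindent\textit{Keywords:} Bayes factor, Cross-fitting, Data integration, E-value, GTEx, Sample splitting.

\section{Introduction}

The Genotype-Tissue Expression (GTEx) project measures gene expression in dozens of tissues from a common pool of donors \cite{gtex}. A basic question is whether the cis-SNPs of a gene affect its expression in a specified tissue. Since one tissue has few samples, it is natural to let the others suggest which combination of SNPs to examine. Xue and Li \cite{XL} do so with a spike-and-slab prior whose center is learned from all tissues, and report a Bayes factor for each tissue. Their model, like that of \cite{CX}, has independent errors across tissues. The single-SNP methods of \cite{Flutre,Li} allow for shared donors through a Gaussian covariance model.

Without a model for the dependence, it is unclear how to calibrate such evidence. Permuting genotypes tests the global null of no effect in any tissue. Permuting the target tissue alone breaks its dependence on the others. Tests assisted by indirect information are exact when that information is independent of the direct data \cite{Hoff}. The general remedy is to learn on some donors and test on the rest, or to process the donors sequentially \cite{WRB}. This typically loses a constant factor in efficiency; see also \cite{KR}.

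The same difficulty arises in instrumental variable regression, where the first stage plays the part of the other tissues. Conditional tests are exact for Gaussian errors with known covariance \cite{Moreira}, and split-sample tests avoid estimating the covariance \cite{DJ}. Leave-one-out statistics \cite{AIK,MS,Yap} and permutation versions of the conditional tests \cite{Tuv} use all the data, but their validity is asymptotic. Leave-one-out multipliers have recently been used to certify exact tests of a nonnegative mean \cite{ZD}. A product of leave-one-out likelihood ratios, however, is in general not valid.

In this paper, we repair that product. After betting on a donor, we return the donor to the training set with probability inversely proportional to the payoff. Few donors are lost, and the product of the payoffs has null expectation exactly one. The step resembles rejection sampling, and in spirit the randomness recycler of \cite{FH}, but we have not seen it used for inference.

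There are three main contributions. First, Theorem \ref{exact} gives finite-sample validity for an arbitrary learner, with no stability assumption. Second, Theorems \ref{free} and \ref{env} show that when leverages are small, the assumption of independent errors buys asymptotically no power. These results cover every test, every prior and side information of any kind. Third, Theorem \ref{many} shows that a condition on leverage is needed, and that the procedure remains optimal in a Gaussian model where the condition fails. We use three known ideas along the way: masking signs while revealing magnitudes \cite{LF}, writing a test as a sequence of bets through its conditional expectations \cite{KvM}, and the stability of subsample averages \cite{SBW}.

\section{A regression model for tissues with shared donors}

\subsection{Tissue-specific regression}

There are $n$ donors, $m$ tissues and $p$ cis-SNPs. We condition throughout on the genotypes $x_i\in\mathbb R^p$ and on the pattern of missing samples. Fix a target tissue $t$, and write its expression values as
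\[
Y_i=x_i^T\beta^{(t)}+\varepsilon_i .
\]
Let $Z_i$ be the side information on donor $i$, for example the observed expression in the other tissues. It may take values in any standard Borel space. If donor $i$ lacks the target tissue, we let $Y_i$ be a simulated $N(0,1)$ variable. The null hypothesis is
\[
\cH:\quad\text{the records }(Y_i,Z_i)\text{ are independent, and each }Y_i\text{ is symmetric about }0 .
\]
The law of $Z_i$ given $Y_i$ is unrestricted and may differ among donors. We write $\cH^N$ for the part of $\cH$ in which each $Y_i$ is $N(0,1)$.

To study power we take $\varepsilon_i\sim N(0,1)$. Let $X_t$ be the genotype matrix of the donors with the target tissue, assumed to have rank $p$. Put $u_i=(X_t^TX_t)^{-1/2}x_i$ for these donors and $u_i=0$ for the others. Then $\sum_iu_iu_i^T=I_p$, and the standardized least squares estimator is
\[
\xi=\sum_iu_iY_i\sim N(\theta,I_p),\qquad \theta=(X_t^TX_t)^{1/2}\beta^{(t)} .
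\]
The largest leverage is $h=\max_i|u_i|^2$. It is of order $p/n$ in a balanced design.

An \emph{alternative} $Q$ is any joint law of $(\theta,Z)$, together with $Y_i=u_i^T\theta+\varepsilon_i$, where $\varepsilon\sim N(0,I_n)$ is independent of $(\theta,Z)$. The model of \cite{XL} is an example, with any hyperprior and any missing samples. We write $P_Q$ for the law in which $Z$ is distributed as under $Q$ and $Y\sim N(0,I_n)$ is independent of $Z$. Gaussian errors with a specified cross-tissue covariance are also covered: take $Z_i$ to be the other tissues minus their regression on $Y_i$. This transformation leaves $\cH$ unchanged.

\subsection{Bayes factor}

The Bayes factor of \cite{XL} borrows information through the inner product of $\xi$ with the estimated center of the slab. To see the effect of shared donors, take two completely observed null tissues whose errors are Gaussian with correlation $\rho$. Let $\zeta$ be the analogue of $\xi$ in the second tissue. Given $\zeta$, the score $\xi^T\zeta/|\zeta|$ is $N(\rho|\zeta|,1-\rho^2)$. For $p=30$ and $\rho=0.3$, a nominal $5\%$ one-sided test rejects about half the time.

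Our benchmark consists of all procedures that would be valid for independent errors, applied to a slightly smaller study. For $s\ge0$, let $\xi_s$ be $\xi$ plus independent $N(0,(e^s-1)I_p)$ noise. Let $B_s$ contain each donor independently with probability $e^{-s}$. Thus $(\xi_s,B_s,Z_{B_s})$ represents a study with a fraction $e^{-s}$ of the donors. We call a statistic $F(\xi_s,B_s,Z_{B_s})\ge0$ \emph{calibrated} if
\[
E\,F(N,B,z_B)=1\quad\text{for every fixed }(B,z_B),\qquad N\sim N(0,e^sI_p).
\]
The Bayes factor of $Q$ against $P_Q$ is calibrated. So is $\phi/\alpha$, for any test $\phi$ of conditional size $\alpha$ given the side information. We write $\bar F(Y,Z)$ for the average of $F$ over the added noise and $B_s$.

\section{Leave-one-out betting with random deletion}

Consider general records $O_1,\dots,O_n$, and fix $\delta\in(0,1/2]$. For $D\subset\{1,\dots,n\}$, let $O_{-D}$ denote the records outside $D$. A \emph{betting rule} is a family of measurable functions $g_i(O_i;D,O_{-D})\ge-\delta$, defined for sets $D$ with largest element $i$. For $i=1,\dots,n$, the algorithm performs three steps.
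\begin{enumerate}
\item Set $D_i=\{j<i:A_j=1\}\cup\{i\}$. These are the deleted donors and the current donor.
\item Compute $g_i=g_i(O_i;D_i,O_{-D_i})$.
\item Keep donor $i$ (set $A_i=0$) with probability $(1-\delta)/(1+g_i)$. Otherwise delete it (set $A_i=1$).
\end{enumerate}
The output is
\[
\cE=\prod_{i=1}^n(1+g_i).
\]

\begin{thm}\label{exact}
Suppose that the records are independent and that $E\,g_i(O_i;D,o)\le0$ for all $i$, $D$ and fixed $o$. Then $E\cE\le1$. If all these means are zero, then $E\cE=1$.
\end{thm}

Thus $\cE$ is an e-value. Rejecting with probability $\min(1,\alpha\cE)$ gives a level $\alpha$ test \cite{RM}. The e-values of many genes and tissues can be combined by the e-BH procedure, which controls the false discovery rate under any dependence among them \cite{WR}.

To test $\cH$, write $Y_i=S_i|Y_i|$, using a fair coin for $S_i$ if $Y_i=0$. Let $|Y|$ denote the vector of magnitudes. We use \emph{sign bets}
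\[
g_i=a_iS_i,\qquad a_i=a_i(S_{i+1},\dots,S_n,|Y|,D_i,Z_{-D_i})\in[-\delta,\delta].
\]
Theorem \ref{exact}, applied conditionally on $|Y|$, gives $E\cE=1$ throughout $\cH$. Each donor is deleted with probability at most $2\delta$. The deletions cannot be omitted. Without them, $Z_i=S_i$ and $a_i=\delta\prod_{j\ne i}Z_j$ would give $E\cE=\{(1+\delta)^n+(1-\delta)^n\}/2$.

For example, fit the missing-data model of \cite{XL} to $(Y_{i+1},\dots,Y_n,Z_{-D_i})$. Let $\widehat b_i$ be its estimate of $\beta^{(t)}$ and $\widehat\sigma_i^2$ its error variance, and let $a_i$ be $|Y_i|x_i^T\widehat b_i/\widehat\sigma_i^2$ clipped to $[-\delta,\delta]$. The result is exact even if the prior is wrong or the EM algorithm has not converged. Any screening of SNPs must be done inside the rule.

\section{Statistical properties}

Limits are taken as $n\to\infty$. The design, the dimensions, the rules and $\delta$ may all depend on $n$.

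The deleted donors are selected using the data, which could bias the later bets. The first result shows that it suffices to study deletions made completely at random. Let $E^\circ$ denote expectation when the $A_i$ are instead independent Bernoulli$(\delta)$ variables, independent of the data.

\begin{thm}\label{equiv}
Suppose that $S_1,\dots,S_n$ are independent fair signs, independent of $(|Y|,Z)$. Let $a_i^*\in(-1,1)$ be functions of $(S_{i+1},\dots,S_n,|Y|,Z)$, and put $\cE^*=\prod_i(1+a_i^*S_i)$. If the sign bets $a_i$ satisfy
\[
\sum_iE^\circ(a_i-a_i^*)^2\to0,\qquad\text{and}\qquad \sum_i(a_i^*)^2=O_p(1),
\]
then the output of the algorithm satisfies $\cE/\cE^*\to1$ in probability.
\end{thm}

Here $\cE^*$ uses all the side information, including that of the donor being bet on. The next theorem shows that suitable bets exist for every bounded calibrated statistic. Let $E_0$ denote expectation over $Y\sim N(0,I_n)$ and the deletions, with $Z=z$ held fixed.

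\begin{thm}\label{free}
Fix $s>0$ and suppose that $h\log n\to0$. Let $F_n$ be any uniformly bounded sequence of calibrated statistics. There are sign bets whose output satisfies $E\cE=1$ throughout $\cH$ for every $n$, and
\[
\sup_z E_0\bigl|\cE-\bar F_n(Y,z)\bigr|\to0 .
\]
In particular, for any tests $\phi_n(\xi_s,B_s,Z_{B_s})$ of conditional size $\alpha$, there are tests $\psi_n$ of finite-sample level $\alpha$ under $\cH$ such that
\[
E_Q\psi_n-E_Q\phi_n\to0
\]
along every sequence of alternatives $Q$ contiguous to $P_Q$.
\end{thm}

Contiguity holds if $|\theta|$ is bounded, or more generally if the expected log Bayes factor is bounded. The statistic $F_n$ need not be smooth or stable, and the side information is arbitrary. The bets are given explicitly in \eqref{bets}. Approximating them by independent Monte Carlo draws does not affect validity.

Contiguity can be removed as well. Let $\pi_s(Q)$ be the supremum of the power against $Q$ over tests $\phi(\xi_s,B_s,Z_{B_s})$ of conditional size $\alpha$. Let $\pi^{\rm dep}(Q)$ be the supremum over tests of level $\alpha$ under $\cH^N$. Both classes assume Gaussian target errors, and only the first assumes independent side information.

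\begin{thm}\label{env}
For every alternative, $\pi^{\rm dep}(Q)\le\pi_0(Q)$. If $h\log n\to0$, then for every $s>0$ and $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\ \inf_Q\ \{\pi^{\rm dep}(Q)-\pi_s(Q)\}\ge0 .
\]
\end{thm}

Taking $s=0.01$, protection against every form of within-donor dependence eventually costs no more than losing one percent of the donors, up to a vanishing error. This holds uniformly over all priors.

The error covariance used to aim the test can be estimated. Suppose that the errors are Gaussian with a fixed nonsingular $m\times m$ covariance $\Sigma$, and that held-out donors give $\widehat\Sigma=\Sigma+O_p(n^{-1/2})$. Use $\widehat\Sigma$ to scale $Y_i$ and to form the residuals $Z_i$. Validity is unaffected. The Kullback--Leibler divergence between the models with $\Sigma$ and $\widehat\Sigma$ is $O_p(1)$. By contiguity, $\psi_n$ is then asymptotically equivalent to the plug-in test under the true $\Sigma$.

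\section{An exact test with many SNPs}

When $p$ is proportional to $n$, a donor's own side information has a real influence on the prediction for that donor. Let $Y=\mu+\varepsilon$ and $Z=\nu+\varepsilon'$, where $Z$ stacks the observed vectors $Z_i$. Assume that $(\mu,\nu)$ is centered Gaussian and independent of the standard normal noise $(\varepsilon,\varepsilon')$. Put
\[
\Omega=\Var(\mu),\qquad C=\Cov(\mu,\nu),\qquad\Gamma=\Var(Z),\qquad\widehat\mu_i=E(\mu_i\mid Z_{-i}).
\]
We use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{many}
Suppose that $\|\Omega\|\to0$, that $\|\Gamma\|+\|\Omega\|_F+\|C\|_F=O(1)$, and that
\[
\sum_iE\widehat\mu_i^2+\sum_{i<j}\Omega_{ij}^2\to V>0 .
\]
Then the largest power among tests of level $\alpha$ under $\cH$ tends to $\Phi(\sqrt V-z_\alpha)$. This limit is attained by sign bets with random deletion.
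\end{thm}

The usable part of the side information is therefore exactly its leave-one-donor-out prediction. The underlying statistic is of jackknife type \cite{AIK,MS}; see \cite{Yap} for related asymptotic optimality results.

Consider the slab of \cite{XL}, $\beta^{(t)}\sim N(\beta,\eta(X^TX)^{-1})$, with hyperprior $\beta\sim N(0,a(X^TX)^{-1})$. Suppose that the target and a specified set of $k$ other tissues are active, that the data are complete, and that the hat matrix $H$ has constant diagonal $\gamma=p/n$. Reducing the active side tissues to their normalized sum gives $\Omega=(a+\eta)H$, $C=\sqrt k\,aH$ and $\Gamma=I+bH$, where $b=ka+\eta$. Then $\widehat\mu=\sqrt k\,a(H-\gamma I)Z/\{1+(1-\gamma)b\}$, and $V$ is the limit of
\[
\frac{pka^2}{b+n/(n-p)}+\frac{p(1-\gamma)(a+\eta)^2}{2}.
\]
If the errors were known to be independent, the first term would be $pka^2/(b+1)$. Unknown dependence thus inflates the noise of the other tissues by the factor $n/(n-p)$, and Theorem \ref{free} needs a condition on leverage.

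When $\eta=0$, $k\to\infty$ and $b\to0$, the optimal statistic is equivalent to $\sum_{i\ne j}H_{ij}Y_iZ_j$. Its sequential version, restricted to $j<i$, retains $V/2$. A random half split retains $V/4$. At level $0.001$, a signal for which random deletion has limiting power $90\%$ gives these two versions powers of $50\%$ and $18\%$.

\section{Discussion}

A tissue-specific test can borrow from tissues of the same donors and remain exact, with no model for their dependence. For small leverages this is asymptotically free. Theorem \ref{exact} is not specific to regression. For instance, if $x_i$ has a known mean and is independent of $Y_i$ under the null, bets linear in $x_i-Ex_i$ give exact tests with no symmetry assumption.

The results have limits. The hypothesis $\cH$ concerns centered expression, as in the model of \cite{XL}, and does not cover residuals from estimated nuisance covariates. Validity holds under every dependence, whereas the power results concern the dependence at which the test is aimed and laws contiguous to it. The test is randomized. Finally, the power results are asymptotic, and we have not examined numerically how accurate they are at GTEx sample sizes.

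\appendix
\section*{Supplementary materials}

\section{Proof of Theorem \ref{exact}}

Donor $i$ is deleted with probability $(\delta+g_i)/(1+g_i)$. We sum over the final set $A$ of deleted donors. The denominators cancel against $\cE$, so with $A^i=A\cap\{1,\dots,i\}$,
\[
E(\cE\mid O_1,\dots,O_n)=\sum_A(1-\delta)^{n-|A|}\prod_{i\in A}\bigl\{\delta+g_i(O_i;A^i,O_{-A^i})\bigr\}.
\]
Every factor is nonnegative. If $i$ is the smallest element of $A$, then $O_i$ occurs only in its own factor, and integrating over $O_i$ replaces that factor by at most $\delta$. The next element of $A$ then occurs only in its own factor, and so on. Hence $E\cE\le\sum_A(1-\delta)^{n-|A|}\delta^{|A|}=1$, with equality if all means are zero.\qed

\section{Proof of Theorem \ref{equiv}}

Put $b_i=a_i-a_i^*$ and $V^*=\sum_i(a_i^*)^2$. The actual law of the data and deletions has density $\prod_iq_i$ with respect to the law defining $E^\circ$, where
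\[
q_i=\frac{1+A_ia_iS_i/\delta}{1+a_iS_i}=\frac{1-A_ia_i^2/\delta+(A_i/\delta-1)a_iS_i}{1-a_i^2}.
\]
Let $c_i(\lambda)>0$ be the average of $q_ie^{\lambda b_iS_i}$ over $S_i=\pm1$, with $A$ and all other variables fixed. Then
\[
c_i(\lambda)=\frac{(1-A_ia_i^2/\delta)\cosh(\lambda b_i)+(A_i/\delta-1)a_i\sinh(\lambda b_i)}{1-a_i^2},
\]
and, since $|a_i|\le1/2$,
\begin{equation}\label{cbound}
\log c_i(\lambda)\le2a_i^2+\lambda^2b_i^2/2+|\lambda|(1+A_i/\delta)|a_ib_i| .
\end{equation}
For fixed $A$, none of $q_i$, $b_i$, $c_i(\lambda)$ depends on $S_1,\dots,S_{i-1}$. Integrating over $S_1,S_2,\dots$ in this order gives
\begin{equation}\label{ident}
E\prod_i\frac{e^{\lambda b_iS_i}}{c_i(\lambda)}=1,\qquad E\frac{b_i^2}{\prod_{j<i}c_j(0)}=E^\circ b_i^2 .
\end{equation}
The second identity involves only $A_1,\dots,A_{i-1}$, so the relevant density there is $\prod_{j<i}q_j$.

By \eqref{cbound}, $\prod_{j<i}c_j(0)\le\exp(4V^*+4\sum_{j<i}b_j^2)$. Summing the second identity over $i$ and using $1-e^{-4x}\le4x$, we get
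\[
E\bigl[e^{-4V^*}\bigl(1-e^{-4\sum_ib_i^2}\bigr)\bigr]\le4\sum_iE^\circ b_i^2\to0 .
\]
Therefore $\sum_ib_i^2=o_p(1)$, $\sum_ia_i^2=O_p(1)$ and $\sum_i|a_ib_i|=o_p(1)$ under the actual law.

Given the data and the earlier deletions, $a_ib_i$ is known and $A_i=1$ has probability at most $2\delta$. So for every $c>0$,
\[
E\sum_i\frac{A_i}{\delta}|a_ib_i|\,1\Bigl\{\sum_{j\le i}|a_jb_j|\le c\Bigr\}\le2c .
\]
It follows that $\sum_iA_i|a_ib_i|/\delta=o_p(1)$. Markov's inequality, \eqref{cbound} and the first identity in \eqref{ident} now give, for each fixed real $\lambda$ and $x>0$,
\[
P\Bigl(\lambda\sum_ib_iS_i>x+1+2\sum_ia_i^2\Bigr)\le e^{-x}+o(1).
\]
Since $\lambda$ is arbitrary, $\sum_ib_iS_i=o_p(1)$. Finally, on the event $\max_i|b_i|\le1/4$,
\[
\Bigl|\log(\cE/\cE^*)-\sum_ib_iS_i\Bigr|\le4\sum_i|b_i|(|a_i|+|b_i|)=o_p(1).
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{free}}

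\subsection*{From statistics to bets}

For a function $f(Y,Z)$, let $M_if$ be its average over $S_1,\dots,S_i$, with $|Y|$, the other signs and the argument $Z$ fixed. Put $d_if=M_i(S_if)$. Then $M_0f=f$ and $M_{i-1}f=M_if+S_id_if$. Let $Y\sim N(0,I_n)$ be independent of $Z$, and write $\partial_i=\partial/\partial Y_i$. For smooth $f$,
\begin{equation}\label{facts}
\begin{gathered}
\sum_iE(d_if)^2\le Ef^2,\qquad E(d_if)^2\le E(\partial_if)^2,\\
E\{M_nf-E(f\mid Z)\}^2\le\tfrac12\sum_iE(\partial_i^2f)^2 .
\end{gathered}
\end{equation}
The first inequality is orthogonality of martingale differences. For the second, subtract from $f$ its mean over $Y_i$, which leaves $d_if$ unchanged, and apply Jensen's inequality and the Gaussian Poincar\'e inequality. For the third, expand $f$ in Hermite polynomials of $Y$. The operator $M_n$ keeps the multi-indices $(k_i)$ whose entries are all even, and each nonzero such index has $\sum_ik_i(k_i-1)\ge2$.

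\begin{lem}\label{lem}
Let $Y\sim N(0,I_n)$ be independent of $Z$. Let $f(Y,Z)$ and $f^D(Y,Z_{-D})$ take values in $[1/K,K]$ for a fixed $K$. Define sign bets by
\begin{equation}\label{bets}
a_i=\frac{d_if^{D_i}}{M_if^{D_i}}\quad\text{clipped to }[-\delta,\delta].
\end{equation}
Then $E|\cE-f|\to0$, provided that
\begin{enumerate}
\item[(i)] $\sum_iE^\circ\bigl[\{d_i(f^{D_i}-f)\}^2+(d_if)^2\{M_i(f^{D_i}-f)\}^2\bigr]\to0$;
\item[(ii)] $\sum_iE\bigl[(d_if)^21\{K|d_if|>\delta\}\bigr]\to0$;
\item[(iii)] $M_nf\to1$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
Put $a_i^*=d_if/M_if\in(-1,1)$. The product telescopes to $\cE^*=f/M_nf\le K^2$, and $E\sum_i(a_i^*)^2\le K^4$ by \eqref{facts}. Moreover,
\[
|a_i-a_i^*|\le K|d_i(f^{D_i}-f)|+K^2|d_if|\,|M_i(f^{D_i}-f)|+K|d_if|\,1\{K|d_if|>\delta\}.
\]
Thus Theorem \ref{equiv} applies. Both $\cE$ and $\cE^*$ have mean one, so $E|\cE-\cE^*|=2E(\cE^*-\cE)_+\to0$ by bounded convergence. Condition (iii) gives $E|\cE^*-f|\to0$.
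\end{proof}

\subsection*{Construction}

Replace $F$ by $(1-c)F+c$, and let $c\to0$ slowly at the end. We may then assume $1/K\le F\le K$. The bets below do not depend on the sequence $z=z_n$ at which they are evaluated, so it suffices to prove convergence along an arbitrary such sequence. Put $\kappa=1-e^{-s}$ and $\delta=(h\log n)^{1/4}$. We take $n$ large enough that $\delta\le\min(\kappa,1/2)$, and use zero bets for smaller $n$.

Let $G(\xi,B)$ be the average of $F(\xi_s,B,z_B)$ over the added noise, whose variance is $e^s-1\ge\kappa$. Gaussian integration by parts and Bessel's inequality give
\begin{equation}\label{smooth}
|\nabla G|^2\le K^2/\kappa,\qquad\|\nabla^2G\|_F^2\le2K^2/\kappa^2 .
\end{equation}
Write $B=B_s$, and set
\[
f=E_BG(\xi,B)=\bar F,\qquad f^{(i)}=E_BG(\xi,B\setminus\{i\}).
\]
For $D$ with largest element $i$, set $f^D=E_{B'}G(\xi,B'\setminus D)$. Here $B'$ independently contains each $j<i$ with probability $(1-\kappa)/(1-\delta)$ and each $j>i$ with probability $1-\kappa$. This function uses only $z_{-D}$, so \eqref{bets} defines sign bets, and $E\cE=1$ throughout $\cH$. We check the conditions of Lemma \ref{lem}.

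\subsection*{The effect of the deleted donors}

Under $E^\circ$, the set $B'\setminus D_i$ has the law of $B\setminus\{i\}$. For $j<i$, the squared correlation between $A_j$ and the indicator of $j\in B'\setminus D_i$ is $\delta(1-\kappa)/\{\kappa(1-\delta)\}\le\delta/\kappa$. Expanding in products of centered indicators shows that, for any function $\Psi$ of a set,
\[
E^\circ\bigl\{E_{B'}\Psi(B'\setminus D_i)-E_B\Psi(B\setminus\{i\})\bigr\}^2\le\frac\delta\kappa E_B\Psi(B\setminus\{i\})^2\le\frac{\delta}{\kappa^2}E_B\Psi(B)^2 .
\]
Apply this for fixed $Y$ to $\Psi=d_iG$ and to $\Psi=M_iG$. With the first inequality in \eqref{facts}, we obtain
\begin{equation}\label{del}
\sum_iE^\circ\bigl[\{d_i(f^{D_i}-f^{(i)})\}^2+(d_if)^2\{M_i(f^{D_i}-f^{(i)})\}^2\bigr]\le\frac{\delta(K^2+K^4)}{\kappa^2}.
\end{equation}

\subsection*{The effect of the current donor}

We have $f^{(i)}-f=-\kappa^{-1}\Cov_B(G,1\{i\in B\})$. The indicators are independent with variance at most $\kappa$. Bessel's inequality and \eqref{smooth} therefore give, at every $\xi$,
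\[
\sum_i(f^{(i)}-f)^2\le K^2/\kappa,\qquad\sum_i|\nabla(f^{(i)}-f)|^2\le K^2/\kappa^2 .
\]
Since $\partial_i=u_i^T\nabla$, the second inequality in \eqref{facts} yields
\[
\sum_iE\{d_i(f^{(i)}-f)\}^2\le hK^2/\kappa^2 .
\]
Also, $(d_if)^2\le hY_i^2K^2/\kappa$ by \eqref{smooth}. By Jensen's inequality for $M_i$,
\[
\sum_iE\bigl[(d_if)^2\{M_i(f^{(i)}-f)\}^2\bigr]\le\frac{hK^4}{\kappa^2}E\max_iY_i^2=O(h\log n).
\]
Together with \eqref{del}, these bounds prove (i).

\subsection*{Completion of the proof}

We have $|d_if|\le K$ and
\[
P(K|d_if|>\delta)\le2\exp\{-\kappa\delta^2/(2K^4h)\}=o(1/n),
\]
which proves (ii). Calibration gives $Ef=1$. By \eqref{facts}, \eqref{smooth} and $\sum_iu_iu_i^T=I_p$,
\[
E(M_nf-1)^2\le\frac12\sum_iE(u_i^T\nabla^2f\,u_i)^2\le\frac h2E\|\nabla^2f\|_F^2\le\frac{hK^2}{\kappa^2}.
\]
This proves (iii), and hence the first assertion.

For tests, take $F_n=\phi_n/\alpha$ and $\psi_n=\min(1,\alpha\cE)$. Then $|\psi_n-\bar\phi_n|\le\alpha|\cE-\bar F_n|$, so $\psi_n-\bar\phi_n\to0$ in probability under $P_Q$. By contiguity the same holds under $Q$, and $E_Q\bar\phi_n=E_Q\phi_n$.\qed

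\section{Proof of Theorem \ref{env}}

The hypothesis $\cH^N$ includes every constant value of $Z$. A valid test therefore has conditional size at most $\alpha$, and sufficiency of $\xi$ gives $\pi^{\rm dep}\le\pi_0$.

For the lower bound, fix an integer $J\ge2$ and any sequence of alternatives $Q$. It suffices to find a subsequence along which $\pi^{\rm dep}\ge\pi_s-7/J-o(1)$. Theorem \ref{free} will handle the event on which the Bayes factor is bounded. A second test, of small level, will handle the rest.

\subsection*{Choice of a noise level}

Let $\Lambda_r$ be the likelihood ratio of $(\xi_r,B_r,Z_{B_r})$ under $Q$ against $P_Q$. Couple different values of $r$ by successively adding noise and removing donors. For $r<r'$,
\[
Q(\Lambda_r\le L,\ \Lambda_{r'}>L')\le L\,P_Q(\Lambda_{r'}>L')\le L/L' .
\]
Pass to a subsequence along which the $Q$-law of $\Lambda_r$ converges on $[0,\infty]$ for each $r\in\{0,s/J,\dots,s\}$. Let $\omega(r)$ be the limiting mass at $\infty$. Some consecutive grid points $r<r'$ satisfy $\omega(r)-\omega(r')\le1/J$. Choose $L$ with $\limsup Q(\Lambda_r>L)\le\omega(r)+1/J$. Since $\liminf Q(\Lambda_{r'}>L')\ge\omega(r')$, we get
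\begin{equation}\label{gap}
\limsup Q(\Lambda_r>L,\ \Lambda_{r'}\le L')\le3/J\qquad\text{for every }L'\ge JL .
\end{equation}

Now add $N(0,e^r-1)$ noise to each $Y_i$, rescale to unit variance, and erase each $Z_i$ independently with probability $1-e^{-r}$. These operations preserve $\cH^N$. Also, $\pi_s$ is nonincreasing in $s$, because further noise and removal can be simulated. We may therefore assume that $r=0$ and $r'=s$ in \eqref{gap}.

\subsection*{A test for large Bayes factors}

Assign the donors independently and uniformly to folds $I_1,\dots,I_q$, where $q$ is a large fixed integer. Put $C_k=\sum_{i\in I_k}u_iu_i^T$. This is a sum of independent positive semidefinite matrices of norm at most $h$, with mean $I_p/q$. The matrix Chernoff inequality \cite{Tropp} gives
\[
P\{\lambda_{\min}(C_k)\le e^{-s}/q\}\le p\exp\{-(1-e^{-s})^2/(2qh)\}\to0 .
\]
Call the partition good if none of these $q$ events occurs. For a good partition, define
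\[
\xi^k=C_k^{-1}\sum_{i\in I_k}u_iY_i+N(0,qe^sI_p-C_k^{-1}),
\]
with independent added noise. Given $(\theta,Z)$, the $\xi^k$ are independent $N(\theta,qe^sI_p)$ vectors, and $\Cov(\xi^k,\xi)=I_p$. So the joint law of $(\xi,\xi^1,\dots,\xi^q,Z)$ is the same for every good partition, and the average of the $\xi^k$ can serve as $\xi_s$ in \eqref{gap}. For a bad partition the test will accept. In the power calculation we extend the same joint law to bad partitions, at a cost of $o(1)$.

By sufficiency, $\Lambda_s=\prod_k\Lambda^k(B_s)$. Here $\Lambda^k(B)$ is the $Q$-conditional density of $\xi^k$ given $(\xi^1,\dots,\xi^{k-1},Z_B)$, divided by the $N(0,qe^sI_p)$ density. For a set $I$, put
\[
\cE_k(I)=E_{B'}\Lambda^k(B'\setminus I),
\]
where $B'$ contains each donor independently with probability $e^{-s}/(1-1/q)$. Under $\cH^N$ and a good partition, $\xi^k$ has its null law and is independent of the other folds. Hence $\cE_k(I_k)$ has mean one. The test that rejects when the partition is good and $\max_k\cE_k(I_k)\ge u$, where $u=qJ/\alpha$, has level $\alpha/J$.

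To bound its power, condition on $\mathcal F=\sigma(\xi^1,\dots,\xi^q,Z)$, which is independent of the partition and of $B_s$. Let
\[
b=Q\bigl(\max_k\cE_k(I_k)<u\mid\mathcal F\bigr),\qquad w=Q(\Lambda_s>L'\mid\mathcal F),\qquad\ell=\lfloor sq/2\rfloor .
\]
Since $(1-1/q)^\ell\ge e^{-s}$, the complement of $B_s$ can be generated as the union of $\ell$ independent copies $I^1,\dots,I^\ell$ of a fold and one further independent Bernoulli set. Then $E\{\Lambda^k(B_s)\mid\mathcal F,I^j\}=\cE_k(I^j)$. The conditional probability that $\cE_k(I^j)\ge u$ for all $j$ is at most $(1-b)^\ell$. For each $j$, Markov's inequality bounds the conditional probability of $\{\cE_k(I^j)<u,\ \Lambda^k(B_s)>(L')^{1/q}\}$ by $u(L')^{-1/q}$. Therefore
\[
w\le q(1-b)^\ell+q\ell u(L')^{-1/q}.
\]
Separating the cases $b\le1/J$ and $b>1/J$, we obtain
\[
Q\bigl(\max_k\cE_k(I_k)<u,\ \Lambda_s>L'\bigr)=E(bw)\le\frac1J+q\Bigl(1-\frac1J\Bigr)^{\ell}+\frac{q\ell u}{(L')^{1/q}} .
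\]
Choose first $q$ and then $L'$ to make the right side at most $3/J$. By \eqref{gap}, the probability that $\Lambda_0>L$ and this test accepts is at most $6/J+o(1)$.

\subsection*{Combining the tests}

Let $\phi$ have conditional size $\alpha$ and power $\pi_s-o(1)$. Apply Theorem \ref{free} to $(1-1/J)\phi$, obtaining $\psi$. On $\{\Lambda_0\le L\}$ we have $dQ\le L\,dP_Q$, so
\[
E_Q(\psi;\Lambda_0\le L)=(1-1/J)E_Q(\bar\phi;\Lambda_0\le L)+o(1).
\]
Reject when either test rejects. The level under $\cH^N$ is at most $\alpha$, and the power is at least
\[
(1-1/J)E_Q(\bar\phi;\Lambda_0\le L)+Q(\Lambda_0>L)-6/J-o(1)\ge\pi_s-7/J-o(1).
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{many}}

Let $\rho_i=\Cov(\mu_i,\nu_i\mid Z_{-i})$, a row vector, and let $R$ be block diagonal with blocks $\rho_i$. Gaussian conditioning gives $E(\mu_i\mid Z)-\widehat\mu_i=\rho_i(\Gamma^{-1}Z)_i$. Thus
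\[
\widehat\mu=\Xi Z,\qquad\Xi=(C-R)\Gamma^{-1},
\]
and the diagonal blocks of $\Xi$ vanish. Both $\|C\|^2$ and $\|R\|^2$ are at most $\|\Omega\|\|\Gamma\|\to0$. Since $\Gamma\succeq I$, we have $\|\Xi\|\to0$ and $\|\Xi\|_F^2\le E|\widehat\mu|^2=O(1)$. Let $Q$ be the stated Gaussian law of $(Y,Z)$, with covariance $\Sigma_Q$. Under $P_Q$ the covariance is $\Sigma_0=\diag(I,\Gamma)$.

\subsection*{Upper bound}

Draw $\nu$ as under $Q$. Independently of $\nu$, draw independent centered Gaussian pairs $(Y_i,\varepsilon_i')$ with
\[
\Var Y_i=1+\Omega_{ii},\qquad\Var\varepsilon_i'=I,\qquad\Cov(Y_i,\varepsilon_i')=\rho_i ,
\]
which is possible for large $n$. Put $Z=\nu+\varepsilon'$. This is a mixture of laws in $\cH$, and it is Gaussian with a covariance $\Sigma_1$ satisfying $\|\Sigma_1-\Sigma_0\|\to0$. With $\Omega^\circ$ the off-diagonal part of $\Omega$,
\[
\Sigma_Q-\Sigma_1=\begin{pmatrix}\Omega^\circ&C-R\\(C-R)^T&0\end{pmatrix}.
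\]
The eigenvalues $\lambda_j$ of $\Sigma_1^{-1/2}(\Sigma_Q-\Sigma_1)\Sigma_1^{-1/2}$ therefore satisfy $\max_j|\lambda_j|\to0$ and
\[
\sum_j\lambda_j^2=\|\Omega^\circ\|_F^2+2E|\widehat\mu|^2+o(1)\to2V .
\]
After diagonalization, the log likelihood ratio is a sum of independent terms. By Lyapunov's theorem it converges to $N(-V/2,V)$ under the mixture and to $N(V/2,V)$ under $Q$. The Neyman--Pearson lemma gives the bound.

\subsection*{Attainment}

Put
\[
T=\sum_iY_i\widehat\mu_i+\sum_{i<j}\Omega_{ij}Y_iY_j .
\]
This is a Gaussian quadratic form whose matrix has operator norm tending to zero. Under $Q$ its mean and variance tend to $V$, so it converges to $N(V,V)$. Under $P_Q$, we have $|\widehat\mu|^2-E|\widehat\mu|^2=o_p(1)$. Diagonalizing $\Omega^\circ$ then shows that the conditional law of $T$ given $Z$ converges to $N(0,V)$ in probability. The Kullback--Leibler divergence of $Q$ from $P_Q$ is $O(\|\Omega\|_F^2+\|C\|_F^2)$, so $Q$ is contiguous to $P_Q$.

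Fix a smooth function $F$ with values in $[1/K,K]$, bounded first and second derivatives, and mean one under $N(0,V)$. We apply Lemma \ref{lem} under $P_Q$ with $f=F(T)$ and $f^D=F(T^D)$, where $T^D$ is $T$ with $Z_D$ replaced by zero. Let $v_i=E(\partial_iT)^2$. Then $\sum_iv_i=O(1)$ and $v=\max_iv_i\to0$. Take $\delta=v^{1/4}$. Write $\Xi_{i\cdot}$ for row $i$ of $\Xi$ and $\Xi_{\cdot i}$ for column block $i$. Because the diagonal blocks vanish,
\[
E^\circ(\partial_iT^{D_i}-\partial_iT)^2\le\|\Gamma\|\,\delta\,|\Xi_{i\cdot}|^2,\qquad
E^\circ(T^{D_i}-T)^2\le\|\Gamma\|\bigl(\delta\|\Xi\|_F^2+\|\Xi_{\cdot i}\|_F^2\bigr).
\]
Also, $|d_if|\le\|F'\|_\infty M_i|Y_i\partial_iT|$. The $L^4$ and $L^2$ norms of Gaussian polynomials of degree at most two are comparable, so $E(d_if)^4=O(v_i^2)$. Using the same comparison for fixed $D_i$, together with \eqref{facts} and the Cauchy--Schwarz inequality, the sum in (i) is at most a constant times
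\[
\sum_i\bigl\{E^\circ(\partial_iT^{D_i}-\partial_iT)^2+v_iE^\circ(T^{D_i}-T)^2\bigr\}=O(\delta+v).
\]
The sum in (ii) is $O(\delta^{-2}\sum_iv_i^2)=O(\sqrt v)$. Since $\partial_i^2f=F''(T)(\partial_iT)^2$, the last bound in \eqref{facts} is $O(v)$, and (iii) follows from the conditional central limit theorem above.

Hence $\cE-F(T)\to0$ in probability under $P_Q$, and by contiguity under $Q$. The power of the test $\min(1,\alpha\cE)$ tends to the mean of $\min(1,\alpha F)$ under $N(V,V)$. Letting $\alpha F$ approach the indicator of $(z_\alpha\sqrt V,\infty)$ sufficiently slowly gives the limit $\Phi(\sqrt V-z_\alpha)$.\qed

\begin{thebibliography}{99}\small

\bibitem{AIK} Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. \textit{J. Appl. Econometrics} \textbf{14} 57--67.

\bibitem{CX} Chakraborty, A. and Xue, F. (2026). Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.

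\bibitem{DJ} Dufour, J.-M. and Jasiak, J. (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \textit{Internat. Econom. Rev.} \textbf{42} 815--843.

\bibitem{FH} Fill, J. A. and Huber, M. (2000). The randomness recycler: a new technique for perfect sampling. \textit{Proc. 41st FOCS} 503--511.

\bibitem{Flutre} Flutre, T., Wen, X., Pritchard, J. and Stephens, M. (2013). A statistical framework for joint eQTL analysis in multiple tissues. \textit{PLoS Genet.} \textbf{9} e1003486.

\bibitem{gtex} GTEx Consortium (2017). Genetic effects on gene expression across human tissues. \textit{Nature} \textbf{550} 204--213.

\bibitem{Hoff} Hoff, P. (2019). Smaller $p$-values via indirect information. arXiv:1907.12589.

\bibitem{KR} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \textit{Bernoulli} \textbf{30} 683--711.

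\bibitem{KvM} Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

\bibitem{LF} Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \textit{J. R. Stat. Soc. B} \textbf{80} 649--679.

\bibitem{Li} Li, G., Shabalin, A. A., Rusyn, I., Wright, F. A. and Nobel, A. B. (2018). An empirical Bayes approach for multiple tissue eQTL analysis. \textit{Biostatistics} \textbf{19} 391--406.

\bibitem{MS} Mikusheva, A. and Sun, L. (2023). Weak identification with many instruments. arXiv:2308.09535.

\bibitem{Moreira} Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \textit{Econometrica} \textbf{71} 1027--1048.

\bibitem{RM} Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

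\bibitem{SBW} Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \textit{J. Mach. Learn. Res.} \textbf{25}.

\bibitem{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} \textbf{12} 389--434.

\bibitem{Tuv} Tuvaandorj, P. (2024). Robust permutation tests in linear instrumental variables regression. \textit{J. Amer. Statist. Assoc.} arXiv:2111.13774.

\bibitem{WR} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \textit{J. R. Stat. Soc. B} \textbf{84} 822--852.

\bibitem{WRB} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \textit{Proc. Natl. Acad. Sci. USA} \textbf{117} 16880--16890.

\bibitem{XL} Xue, F. and Li, H. (2022). An empirical Bayes regression for multi-tissue eQTL data analysis. arXiv:2211.13889.

\bibitem{Yap} Yap, L. (2024). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.

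\bibitem{ZD} Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

\end{thebibliography}

\end{document}
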